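\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\step}[1]{\medskip\noindent\textsc{\underline{#1}}}

\title{Optimal rates for aggregation of bagged estimators\\ without sample splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

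\begin{abstract}
The classical rates of model-selection, convex and linear aggregation are proved for candidates that are independent of the sample used to combine them. Bellec (2018) and Peng (2026) showed that these rates survive the reuse of the sample for broad families of affine estimators in fixed design. For nonlinear procedures such as random forests, one ordinarily gives up part of the data.

We show that no data need be given up when the candidates are bagged. The base learners are arbitrary bounded algorithms, the design is random with unknown law, and the response is only assumed bounded. All three aggregation rates are attained up to a polylogarithmic factor. The oracle inequalities have leading constant one, hold with high probability, and compare with the realized losses of the ensembles trained on the whole sample. They follow from a general result on validation: for exponentially many bagged functions at once, the training sample determines their population means with the variance-sensitive accuracy of an independent test sample, again up to a polylogarithmic factor. The out-of-bag average does not have this accuracy. We correct it by imputing the unobserved diagonal of the influence matrix. The proof rests on a new packing inequality for polynomials on exponentially small subsets of the discrete cube.
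\end{abstract}

\section{Introduction}\label{sec:intro}

Bagging and stacking are two of the basic operations of ensemble learning \citep{Breiman1996a,Breiman1996b,Breiman2001}. The first averages one algorithm over resampled versions of the data. The second learns weights with which to combine several fitted predictors. It is natural to perform them in succession and to let the observations left out of each bag determine the weights \citep{Wolpert1996}. This paper asks how well the weights can be learned when every observation has already been used to build the candidates.

\subsection{Motivation}

If the $M$ candidates are fixed functions, the answer is classical \citep{Nemirovski2000,Tsybakov2003}. With $n$ observations, matching the best candidate costs $\log(M)/n$. Matching the best convex combination costs $\min(M/n,n^{-1/2})$ up to a logarithm, and matching the best linear combination costs $M/n$.

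For candidates computed from the same data, a comparable theory exists for affine estimators. The model-selection (MS) problem was treated by \citet{Leung2006}, \citet{Dalalyan2012} and \citet{Bellec2018}. \citet{Peng2026} obtained the convex rate, and the linear rate when every matrix in the span of the candidates has large stable rank. That paper closes by observing that its arguments depend on the affine form. It suggests that nonlinear candidates require either a restriction on their stability or complexity, or a return to sample splitting.

Splitting is expensive when the target is a sharp oracle inequality. Reserving a fraction $\varepsilon$ of the data can raise the risks of the candidates by order $\varepsilon$, while the weights then cost $M/(\varepsilon n)$. Balancing these terms gives $\sqrt{M/n}$ instead of $M/n$. Bagging does supply stability \citep{Soloff2024}, but only at order $n^{-1/2}$ per observation, which is again far larger than the desired remainder. We show that bagging is nevertheless the only restriction needed.

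\subsection{Contributions}

\begin{enumerate}
\item We construct, from the training sample alone, estimates of the population means of bagged functions that satisfy Bernstein's inequality up to a polylogarithmic factor (Theorem~\ref{thm:valid}). The error scales with the second moment of the function actually obtained, and the cost of a union bound is the usual one.
\item We deduce that MS, convex and bounded linear aggregation of arbitrary bagged learners are possible at the classical rates, up to a polylogarithmic factor (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The oracle may choose its weights after seeing both the sample and the true distribution.
\item We prove that every subset of $\{0,1\}^B$ of density $e^{-k}$ contains a point from which one can move at random, inside the subset, so that every bounded low-degree polynomial changes by about $\sqrt{k/B}$ (Lemma~\ref{lem:pack}). The polynomial need only be bounded on the subset. The dependence on $k$ is what yields the correct dependence on $M$.
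\end{enumerate}

\subsection{Other related work}

Oracle inequalities for cross-validated stacking \citep{vdLaan2007} compare with candidates trained on smaller samples. In the Gaussian model, \citet{Oliveira2021} estimate the risk of an arbitrary estimator at an inflated noise level, \citet{Baraud2014} select among arbitrary estimators with a non-sharp bound, and \citet{BellecZhang2021} analyze selection by Stein's unbiased risk estimate for Lipschitz estimators. These results do not give the convex or linear rate against full-sample nonlinear candidates.

Several ideas in the proof have earlier sources. Lemma~\ref{lem:pack} is a discrete relative of the strong anticoncentration of Gaussian polynomials in \citet{Kane2012}. It uses Hilbert functions of subsets of the cube \citep{Smolensky1993,NieWang2015} and a rescaling in the manner of \citet{Forster2002}. The device of grading a weighted function space by degree and taking commutators is recalled from work on the Gotsman--Linial conjecture \citep{OpenAI2026}; no result of that work is used. The passage to random blocks follows \citet{Peres2004}, and the sequential coupling follows \citet{Marton1996}. Selection bias is controlled by relative entropy, as in \citet{RussoZou2016}. Telescoping over nested left-out sets appears in \citet{Feldman2019} and \citet{Bousquet2020}. The final aggregation step is a variant of Q-aggregation \citep{Dai2012}.

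\subsection{Organization}

Section~\ref{sec:setup} describes the model and the questions. Section~\ref{sec:valid} defines the corrected out-of-bag estimate and states its accuracy. Section~\ref{sec:agg} gives the aggregation bounds, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Setup and notation}

Let $Z_1,\dots,Z_n$, $n\ge2$, be i.i.d.\ with unknown law $P$ on a measurable space. A \emph{kernel} is a bounded measurable function $G(\mathcal B;z)$ of a finite multiset $\mathcal B$ of observations and a test point $z$. We write $\|G\|_\infty$ for its supremum norm. Fix $\rho\in(0,1)$, and let the bag $\mathcal B$ contain each $Z_i$ independently with probability $\rho$. The \emph{bagged function} is
\[
\hat G(z)\triangleq\E\big[G(\mathcal B;z)\mid Z_1,\dots,Z_n\big].
\]
Its population mean $P\hat G\triangleq\int\hat G\,dP$ depends on the sample. Any internal randomness of an algorithm is averaged into its kernel.

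This definition accommodates the other common resampling schemes. Except with probability $e^{-cn}$, a bootstrap sample, or a subsample of size at most $2n/3$, has fewer distinct points than a bag with $\rho=3/4$. The kernel can then draw it from inside the bag. The resulting ensemble is therefore within $O(e^{-cn})$ of a bagged function, uniformly.

For aggregation we take $Z=(X,Y)$ with $|Y|\le1$ and regression function $f(X)=\E[Y\mid X]$. We are given $M\ge2$ base learners, that is, kernels $G_j(\mathcal B;X)$ with $\|G_j\|_\infty\le1$. Nothing else is assumed about them. For $w\in\R^M$, let $G_w=\sum_jw_jG_j$ and $\hat f_w=\hat G_w$. The loss of a predictor $\tilde f$ is
\[
\cL(\tilde f)\triangleq\|\tilde f-f\|^2,
\]
where the norm is that of $L^2(P_X)$. The weight sets are the set $\cW_{\rm MS}$ of canonical basis vectors, the simplex $\cW_{\rm C}$, and
\[
\cW_{\rm L}\triangleq\{w\in\R^M:\|G_w\|_\infty\le1\}\supseteq\cW_{\rm C}.
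\]
Thus the linear regime allows all real weights that keep the combined learner in the range of the response. Any other fixed range is handled by rescaling.

\subsection{Definitions of minimax optimality}

The \emph{excess loss} of $\tilde f$ over a weight set $\cW$ is $\cL(\tilde f)-\inf_{w\in\cW}\cL(\hat f_w)$. Its expectation dominates the \emph{excess risk} $\E\cL(\tilde f)-\inf_{w\in\cW}\E\cL(\hat f_w)$. We prove upper bounds for the former and lower bounds for the latter. We call a rate optimal if the two agree up to a power of $\log(nM)$, in the worst case over $P$ and the base learners. With logarithms suppressed, the classical rates are
\[
\psi^{\rm MS}\triangleq\frac1n,\qquad
\psi^{\rm C}\triangleq\frac{M\wedge\sqrt n}{n},\qquad
\psi^{\rm L}\triangleq\frac{M\wedge n}{n}.
\]
We address two questions.
\begin{description}
\item[Q1.] Can the training sample of a bagged procedure do the work of an independent test sample?
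\item[Q2.] Are the three classical rates attainable for all bagged candidates, against the realized full-sample oracle?
\end{description}

\section{Validation on the training sample}\label{sec:valid}

\subsection{A corrected out-of-bag estimate}

Let $\hat G_{-j}$ and $\hat G_{-j,-l}$ be the bagged functions computed without $Z_j$, and without $Z_j$ and $Z_l$. Define the out-of-bag values and the influence matrix by
\begin{equation}\label{eq:DJ}
D_j\triangleq\hat G_{-j}(Z_j),\qquad
J_{jl}\triangleq\hat G_{-j}(Z_j)-\hat G_{-j,-l}(Z_j)\quad(l\ne j),\qquad J_{jj}\triangleq0.
\end{equation}
Both are averages over bags of the original ensemble, so no refitting is involved.

Fast aggregation rates require estimating $P\hat G$ to within about $1/n$ when $\hat G$ is close to zero. The average of the $D_j$ cannot do this. For example, let the $Z_i$ be random signs with $n$ even, and let $G(\mathcal B;z)=z\operatorname{sign}(\sum_{z'\in\mathcal B}z')$. With probability of order $n^{-1/2}$ the sample is balanced. Then $\hat G\equiv0$, while every $D_j$ is negative and of order $n^{-1/2}$.

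In this example $J$ is close to a rank-one matrix whose diagonal has been erased, and the error of $D_j$ is the erased entry. Leaving a point out removes the overfitting at that point, but it also removes the point's share of any low-rank effect. Directions of low rank are likewise what the stable-rank condition of \citet{Peng2026} excludes. We restore the missing entries by looking for a diagonal that makes the matrix compressible.

Fix an integer $\ell\ge2$ and let $t_1$ be the largest power of $1/2$ not exceeding $\ell^{-2}$. The \emph{scales} are the numbers $t_m=2^{1-m}t_1$, $m\ge1$. Given a scale $t$ and $S\subseteq[n]$, let $a,b\in\{0,1\}^n$ vanish outside $S$ and have independent Bernoulli$(t)$ entries on $S$. Put $T=\{j:a_j\ne b_j\}$. Given $a+b$, the entries $b_j$, $j\in T$, are independent fair coins. We write $\MI$ for mutual information.

\begin{definition}\label{def:adm}
A vector $g\in\R^n$ is \emph{$(K,\lambda)$-admissible} for $J$ if $\|g\|_\infty\le\lambda$ and the following holds. For every scale $t$ and every $S$ with $t|S|\ge K$, there is a random vector $c$, jointly distributed with $(a,b)$, such that
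\[
\MI(c;b\mid a+b)\le\frac{t|S|}{20},\qquad
\E\,\#\big\{j\in T:\ |((J+\diag g)b)_j-c_j|>\lambda t\big\}\le\frac{t|S|}{20}.
\]
\end{definition}

Given $K\ge1$, round the entries of $J$ to multiples of $n^{-3}$; this makes all subsequent choices measurable. Find the smallest $\lambda\in\{1,2,4,\dots\}$ for which a $(K,\lambda)$-admissible vector exists. There is one, since $g=c=0$ works for large $\lambda$. Choose such a vector $\hat g$ and set
\begin{equation}\label{eq:est}
\hat\theta(G,K)\triangleq\frac1n\sum_{j=1}^n(D_j+\hat g_j).
\end{equation}

\subsection{Upper bounds}

\begin{theorem}[Validation bound]\label{thm:valid}
There are absolute constants $C_0,C_1,C_2$ with the following property. Let $(G_\alpha)$ be a countable family of kernels with $\|G_\alpha\|_\infty\le1$ that spans a space of dimension at most $M$. Let $\omega_\alpha\ge1$ satisfy $\sum_\alpha e^{-\omega_\alpha}\le1$, and let $\delta\in(0,1)$. Put
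\[
\ell=\big\lceil C_0(1-\rho)^{-2}\log(2nM/\delta)\big\rceil,\qquad
k_\alpha=\ell+\lceil\omega_\alpha\rceil,\qquad
\hat\theta_\alpha=\hat\theta(G_\alpha,\ell^{C_1}k_\alpha).
\]
Then for every $P$, with probability at least $1-\delta$, simultaneously for all $\alpha$,
\begin{equation}\label{eq:valid}
\big|\hat\theta_\alpha-P\hat G_\alpha\big|\le\ell^{C_2}\left(\sqrt{\frac{\omega_\alpha\,P\hat G_\alpha^2}{n}}+\frac{\omega_\alpha}{n}\right).
\end{equation}
\end{theorem}

Apart from the factor $\ell^{C_2}$, this is what Bernstein's inequality gives on $n$ new observations, so the answer to Q1 is positive. Two features matter for aggregation. The second moment $P\hat G_\alpha^2$ is the realized one, which can be far below its expectation. Also, $\ell$ does not depend on $\omega_\alpha$, so the family may be a net of exponential size.

We outline the proof. Bagged functions are close to polynomials of logarithmic degree in the observations. Suppose that the bound fails on a set of samples of probability $e^{-k}$. By the packing inequality, a fraction $t$ of such a sample can be replaced by fresh points while changing the fitted function by a relative amount $\sqrt t$. Choosing the replacement leaks only about $k$ nats of information on the removed points, so they remain almost valid test points. Doing this at every scale attaches to each observation a value $h_j$, and the average of these values is close to $P\hat G$. The $h_j$ depend on $P$. However, $h-D$ turns out to be admissible, and any two admissible vectors are close in $\ell_1$.

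\section{Convex and linear aggregation}\label{sec:agg}

\subsection{Lower bounds}

A base learner may ignore its input. The usual constructions for fixed candidates \citep{Tsybakov2003} therefore apply, and we record their version for bounded responses.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n,M\ge2$ and each $*\in\{{\rm MS},{\rm C},{\rm L}\}$, some collection of $M$ base learners satisfies
\[
\inf_{\tilde f}\sup_P\Big\{\E\cL(\tilde f)-\inf_{w\in\cW_*}\E\cL(\hat f_w)\Big\}\ge c\,\psi^*.
\]
\end{theorem}

\subsection{Upper bounds}

Let $\|w\|_0$ be the number of nonzero entries of $w$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cW\subseteq\cW_{\rm L}$ be nonempty and convex, let $\delta\in(0,1)$, and put
\[
L=\big\{(1-\rho)^{-1}\log(2nM/\delta)\big\}^{C}
\]
for a sufficiently large absolute constant $C$. There are weights $\hat w\in\cW$, computed from the sample and the base learners, such that for every $P$, with probability at least $1-\delta$,
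\begin{equation}\label{eq:soi}
\cL(\hat f_{\hat w})\le\inf_{w\in\cW}\left\{\cL(\hat f_w)+L\,\frac{1+\|w\|_0}{n}\right\}.
\end{equation}
Take $\cW=\cW_{\rm C}$ for $*\in\{{\rm MS},{\rm C}\}$ and $\cW=\cW_{\rm L}$ for $*={\rm L}$. Then on the same event,
\begin{equation}\label{eq:rates}
\cL(\hat f_{\hat w})-\inf_{w\in\cW_*}\cL(\hat f_w)\le4L\,\psi^*.
\end{equation}
With $\delta=1/n$, the expected excess loss, and hence the excess risk, is at most $8L\psi^*$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} answer Q2. For instance, $M\le\sqrt n$ random forests, grown by any rules on the full sample, can be combined on that sample so as to match their best convex combination within $M(\log n)^C/n$.

\section{Discussion}\label{sec:disc}

The classical aggregation rates do not depend on affine structure, Gaussian noise or a fixed design. Up to logarithms they hold for any bounded learners once these are bagged. Theorem~\ref{thm:valid} is not specific to regression, and applies to other comparisons between bagged procedures.

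The results have three limitations. The exponent of the logarithm is large, and we have not determined which logarithmic factors are necessary. The estimate \eqref{eq:est} establishes what is statistically possible, but we know no efficient algorithm for it. A truncated singular value decomposition of $J$ is a natural candidate, for which we have no proof. Finally, the candidates are the ideal ensembles that average over all bags, and linear combinations are required to be bounded.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:valid}}

Throughout, $C$ denotes absolute constants, and $u\lesssim v$ means $u\le\ell^Cv$. By the choice of $C_0$, the integer $\ell$ exceeds any required constant multiple of $\log(2n)$.

\subsection{Preliminaries}

We use the entropy inequality $\E_\PP U\le\KL(\PP\|\QQ)+\log\E_\QQ e^U$ in two forms. First, suppose that under $\QQ$ the variables $\xi_j\in[-1,1]$ are independent given a $\sigma$-field $\mathcal G$. Since $e^u\le1+u+u^2$ on $[-1,1]$,
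\begin{equation}\label{eq:fresh}
\E_\PP\Big|\sum_j\big(\xi_j-\E_\QQ[\xi_j\mid\mathcal G]\big)\Big|
\le\KL(\PP\|\QQ)+1+\E_\PP\sum_j\E_\QQ[\xi_j^2\mid\mathcal G].
\end{equation}
Second, let $a,b,T$ be as in Definition~\ref{def:adm}, let $W$ be any random variable, and let the set $T^*\subseteq T$ and the guesses $\hat b_j\in\{0,1\}$ be functions of $(W,a+b)$. Since $(1+e^{-1})/2\le e^{-1/3}$,
\begin{equation}\label{eq:guess}
\tfrac13\E|T^*|\le\E\,\#\{j\in T^*:\hat b_j\ne b_j\}+\MI(W;b\mid a+b).
\end{equation}

\begin{lemma}[Uniqueness of the diagonal]\label{lem:unique}
If $g$ and $g'$ are $(K,\lambda)$-admissible for the same matrix, then $\|g-g'\|_1\le C\ell^2K\lambda$.
\end{lemma}

\begin{proof}
For a scale $t$ let $S=\{j:|g_j-g_j'|>4\lambda t\}$, and suppose that $t|S|\ge K$. Draw the two vectors $c,c'$ independently given $(a,b)$. Then $\MI(c,c';b\mid a+b)\le t|S|/10$. The guess $\hat b_j=1\{|c_j-c_j'|>2\lambda t\}$ is correct whenever both approximations hold at $j$. Hence \eqref{eq:guess} gives $\E|T|\le3t|S|/5$, which contradicts $\E|T|=2t(1-t)|S|$. So $|S|<K/t$ at every scale. Sum over the scales down to $1/n$, and use $|g_j-g_j'|\le2\lambda$ for the at most $K/t_1$ largest differences.
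\end{proof}

It suffices to prove the theorem for finitely supported $P$. Indeed, let $P_m$ be the empirical law of $m$ draws from $P$. A sample of size $n$ from $P_m$ uses distinct draws with probability tending to one. In that case it is distributed, jointly with $P_m$, as the first $n$ draws. For these, $P_m\hat G_\alpha\to P\hat G_\alpha$ and $P_m\hat G_\alpha^2\to P\hat G_\alpha^2$ almost surely. The estimates do not involve $P$, so Fatou's lemma transfers the bound.

We now embed the sample in a product space in which observations can be deleted. Let $\Omega$ be the support of $P$ together with an empty symbol $\varnothing$. Put
\[
N=n^3,\qquad\bar P=n^{-2}P+(1-n^{-2})\delta_\varnothing .
\]
Under $\bar P^N$, exactly $n$ coordinates are nonempty with probability at least $1/(N+1)$, because $n$ is the mode. Given this event, they form a sample from $P$.

A function on $\Omega^N$ has \emph{degree at most $r$} if it is a sum of functions of at most $r$ coordinates each. It may take values in a Euclidean space of any dimension. Let $\mu_t$ be the law of a subset of $[N]$ that contains each index independently with probability $t$. A \emph{$t$-move} is an independent pair $R\sim\mu_t$, $x'\sim\bar P^N$. We write $y^R$ for $y$ with its coordinates in $R$ replaced by those of $x'$, and $\cN_tq(y)=\E q(y^R)$.

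Call a real function $q$ of degree at most $\ell$ \emph{tame at $y$} if $\int_0^1\cN_u(q^2)(y)\,du\le4$. For fixed $t$, let $\Gamma q(y)$ denote $t^{-1/2}\{q(y^R)-q(y)\}$, viewed as an element of the $L^2$ space of a $t$-move. The map $y\mapsto\Gamma q(y)$ has degree at most $\ell$.

\begin{lemma}[Smoothness under random moves]\label{lem:smooth}
If $q$ is tame at $y$, then $|q(y)|\lesssim1$ and $\|\Gamma q(y)\|\lesssim1$. Moreover, for a $t$-move,
\begin{align}
\E\|\Gamma q(y^R)-\Gamma q(y)\|^2&\lesssim t,\label{eq:sm1}\\
\E\Big(q(y^R)-q(y)-\sum_{l\in R}\{q(y^{\{l\}})-q(y)\}\Big)^2&\lesssim t^2.\label{eq:sm2}
\end{align}
\end{lemma}

\begin{proof}
If $p$ has degree at most $r$, then $u\mapsto\cN_up(y)$ is a polynomial of degree at most $r$. By Markov's polynomial inequality, the derivative of such a polynomial on $[0,1]$ is bounded by $2r^2$ times its maximum modulus. In particular, tameness gives $\sup_u\cN_u(q^2)(y)\lesssim1$.

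Fix $u$. As a function of $t$, the quantity $t\,\cN_u(\|\Gamma q\|^2)(y)$ is a polynomial of degree at most $2\ell$ that vanishes at $0$. It is $\lesssim1$ on $[0,1]$, because two successive moves form a move. Thus $\cN_u(\|\Gamma q\|^2)(y)\lesssim1$ for all $u$. The same argument for $u\mapsto\cN_u(\|\Gamma q-\Gamma q(y)\|^2)(y)$ gives \eqref{eq:sm1}.

Write $\Delta_l=q(y^{\{l\}})-q(y)$. The sums $\sum_l\E\Delta_l$ and $\sum_l\E\Delta_l^2$ are the derivatives at $u=0$ of $\cN_uq(y)$ and $\cN_u((q-q(y))^2)(y)$. Both are therefore $\lesssim1$ in absolute value, and so $\E(\sum_{l\in R}\Delta_l)^2\lesssim1$ for all $t$. The left side of \eqref{eq:sm2} is thus a polynomial in $t$ of degree at most $2\ell$ that is $\lesssim1$ on $[0,1]$. It has a double zero at $0$, since the expression being squared vanishes when $|R|\le1$. Two applications of Markov's inequality finish the proof.
\end{proof}

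\subsection{The packing inequality}

\begin{lemma}[Packing]\label{lem:pack}
Let $\log(B+1)\le k\le10^{-6}B$, and let $A\subseteq\{0,1\}^B$ satisfy $|A|\ge e^{-k}2^B$. There are $x\in A$ and a probability measure $\nu$ on $A\setminus\{x\}$ such that, for every $r\ge1$ and every vector-valued polynomial $p$ of degree at most $r$,
\[
\int\|p(y)-p(x)\|^2\,d\nu(y)\le Cr^4\,\frac kB\,\max_A\|p\|^2.
\]
\end{lemma}

\begin{proof}
\textsc{\underline{Step 1: Hilbert functions.}}
Let $\mathsf h_E(i)$ be the dimension of the space of real polynomials of degree at most $i$ restricted to $E$. Let $\beta(i)=2^{-B}\sum_{j\le i}\binom Bj$. Then
\begin{equation}\label{eq:hilb}
|E|\,\beta(i)\le\mathsf h_E(i)\le\min\{|E|,\,2^B\beta(i)\}.
\end{equation}
To see the lower bound, consider the orthogonal projection onto degree at most $i$ on the whole cube. Its principal submatrix on $E$ has norm at most one, rank $\mathsf h_E(i)$ and trace $|E|\beta(i)$.

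Put $i_0=\lceil B/2-4\sqrt{kB}\rceil$ and $i_1=\lfloor B/2-2\sqrt{kB}\rfloor$. Hoeffding's inequality gives $\beta(i_1)\le e^{-8k}$, so $\mathsf h_A(i_1)<|A|/8$. Let $E\subseteq A$ maximize $|E|-8\mathsf h_E(i_1)$. Then $E$ is nonempty and
\begin{equation}\label{eq:dense}
\mathsf h_E(i_1)-\mathsf h_{E'}(i_1)\le|E\setminus E'|/8\qquad\text{for all }E'\subseteq E.
\end{equation}
The standard lower bound on binomial coefficients gives $\beta(i_0)\ge e^{-64k}/(B+1)$. By \eqref{eq:hilb}, $\mathsf h_E(i_1)\le e^{65k}\mathsf h_E(i_0)$. Let $u=\lfloor\sqrt{B/k}/400\rfloor\ge1$. The interval $[i_0,i_1]$ contains at least $100k$ consecutive intervals of length $2u$. Hence some $j$ with $j+2u\le i_1$ satisfies
\begin{equation}\label{eq:slow}
\mathsf h_E(j+2u)\le2\mathsf h_E(j).
\end{equation}

\step{Step 2: Weights with small leverage.}
For $\theta\in[0,\infty)^E$, let $\Pi_i$ be the orthogonal projection in $\R^E$ onto $\{e^{-\theta/2}p:\deg p\le i\}$. We choose $\theta$ so that $\Pi_{i_1}(x,x)\le1/4$ for all $x\in E$.

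Let $v_x$ be the vector of values at $x$ of a basis of the restricted polynomials of degree at most $i_1$, and set
\[
\Psi(\theta)=\log\det\Big(\sum_{x\in E}e^{-\theta_x}v_xv_x^\top\Big)+\frac14\sum_{x\in E}\theta_x.
\]
Select a basis from the $v_x$ greedily, in increasing order of $\theta_x$. By \eqref{eq:dense}, for each $s\ge0$ it contains at most one eighth of the points with $\theta_x>s$. Integrating in $s$, its total $\theta$-weight is at most $\frac18\sum_x\theta_x$. The Cauchy--Binet formula then shows that $\Psi(\theta)-\frac18\sum_x\theta_x$ is bounded below. So $\Psi$ has a minimizer on $[0,\infty)^E$, and there $0\le\partial_x\Psi=1/4-\Pi_{i_1}(x,x)$.

\step{Step 3: A matrix that almost commutes with polynomials.}
Let $\Pi=\Pi_{j+2u}$ and $V=u^{-1}\sum_{i=j}^{j+u-1}\Pi_i$. Then $\Pi_j\preceq V^2$ and $0\preceq V\preceq\Pi\preceq\Pi_{i_1}$. By \eqref{eq:slow},
\[
\sum_{x\ne y}V_{xy}^2\ge\operatorname{tr}\Pi_j-\tfrac14\operatorname{tr}\Pi\ge\tfrac14\operatorname{tr}\Pi.
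\]
Choose $x$ with $\sum_{y\ne x}V_{xy}^2\ge\Pi(x,x)/4>0$. Let $\nu(y)$ be proportional to $V_{xy}^2$ on $E\setminus\{x\}$.

The assertion is trivial for $r>u$, so let $r\le u$. Regard $p$ as a multiplication operator from real to vector-valued functions on $E$, and let $V$ act coordinatewise. Write $V=\sum_i\varphi(i)\Theta_i$ with $\Theta_i=\Pi_i-\Pi_{i-1}$. The function $\varphi$ is $1/u$-Lipschitz and vanishes for $i\ge j+u$. Each coordinate of $p$ is self-adjoint and raises the degree by at most $r$. Hence $\Theta_{i'}p\,\Theta_i=0$ when $|i-i'|>r$, and
\[
Vp-pV=\sum_{|s|\le r}\ \sum_i\{\varphi(i+s)-\varphi(i)\}\,\Theta_{i+s}\,p\,\Theta_i .
\]
For fixed $s$, the terms have orthogonal domains and orthogonal ranges. Therefore $\|Vp-pV\|\le r(r+1)u^{-1}\max_A\|p\|$. Also $Vp-pV=(Vp-pV)\Pi$. Applying this operator to the unit vector at $x$ gives
\[
\sum_yV_{xy}^2\|p(y)-p(x)\|^2\le\frac{r^2(r+1)^2}{u^2}\,\Pi(x,x)\max_A\|p\|^2,
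\]
which proves the lemma.
\end{proof}

We next turn Lemma~\ref{lem:pack} into a way of resampling almost all of a random set $I$ of coordinates without leaving $A$. Fix an integer $k\in[\ell,n]$ and a scale $t\ge1/(2N)$, and put $B=k/(2t)$. Define a reference law $Q_t$ for a tuple $(\tau,I,F,y_F)$ as follows.
\begin{itemize}
\item The rate $\tau$ is uniform on the multiples of $1/B$ in $[2t,1/2]$.
\item Given $\tau$, the pairs $(1\{i\in I\},1\{i\in F\})$, $i\le N$, are i.i.d. They equal $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $t-t/N$, $t/N$, $\tau-t$, $1-\tau$.
\item Given these, $y_F\sim\bar P^F$.
\end{itemize}

\begin{lemma}[Resampling inside a rare event]\label{lem:resample}
Let $A\subseteq\Omega^N$. For every $x\in A$ outside a set of $\bar P^N$-probability at most $e^{-2k}$, there is a random tuple $(\tau,I,F,y)$ with $I\sim\mu_t$, $y\in A$ and $y=x$ outside $F$, such that:
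\begin{enumerate}
\item[(a)] the law of $(\tau,I,F,y_F)$ has relative entropy $\lesssim k$ with respect to $Q_t$;
\item[(b)] $\E\|p(y)-p(x)\|^2\le C\ell r^4t\max_A\|p\|^2$ for every $p$ of degree at most $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textsc{\underline{Step 1: Random cubes.}}
Draw $x^0,x^1\sim\bar P^N$ and a uniform map $\gamma:[N]\to[B]$, all independent. For $s\in\{0,1\}^B$ define $x(s)_i=x_i^{s_{\gamma(i)}}$, and let $A'=\{s:x(s)\in A\}$.

Call $s\in A'$ \emph{mobile} if some probability measure $\nu$ on the points of $A'$ at Hamming distance between $k$ and $Ck\ell$ from $s$ satisfies
\[
\int\|p(s')-p(s)\|^2\,d\nu(s')\le C\ell r^4t\max_{A'}\|p\|^2
\]
for all $r$ and all polynomials $p$ of degree at most $r$ on the cube.

The points of $A'$ that are not mobile have density less than $e^{-2k}/2$. Otherwise they contain a subset with pairwise distances at least $k$ and density at least $\frac12e^{-2k}(B+1)^{-k}\ge e^{-2k\ell}$. Apply Lemma~\ref{lem:pack} to this subset with parameter $2k\ell$, which is allowed because $2k\ell/B=4\ell t\le4/\ell$. The choice $p(s)=s/\sqrt B$ shows that the resulting measure moves by at most $Ck\ell$ on average. Conditioning on a distance of at most twice this amount exhibits a mobile point, a contradiction.

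The law of the random cube is invariant under its translations. Thus $\PP(x^0\in A,\ 0\text{ is not mobile})\le e^{-2k}/2$. Outside a set of probability $e^{-2k}$, each $x\in A$ therefore has $\PP(0\text{ is mobile}\mid x^0=x)\ge1/2$.

For such $x$, condition on $x^0=x$ and on mobility, and draw $s\sim\nu$. Let $y=x(s)$, $F=\{i:s_{\gamma(i)}=1\}$ and $\tau=|s|/B$, where $|s|$ is the Hamming weight. Then $2t\le\tau\le C\ell t\le1/2$. Property (b) holds because $s\mapsto p(x(s))$ has degree at most $r$. For a deterministic $s$, the pair $(F,y_F)$ would have law $\mu_\tau(F)\bar P^F(y_F)$ before conditioning on mobility. Summing over $s$ gives
\begin{equation}\label{eq:dom}
\PP(\tau,F,y_F)\le2B^{Ck\ell}\mu_\tau(F)\bar P^F(y_F).
\end{equation}

\step{Step 2: Coupling with $I$.}
Given $\tau$, let $\pi_i$ be the conditional probability of $i\in F$ given $F\cap[i-1]$. Take independent uniform variables $U_i$. Put $i\in F$ if $U_i\le\pi_i$, and $i\in I$ if $U_i\le t$. Then draw $y_F$ from its law given $(\tau,F)$. This preserves the law of $(\tau,F,y_F)$, and $I\sim\mu_t$.

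Let $\eta_\pi$ be the law of $(1\{U\le t\},1\{U\le\pi\})$, and let $H^2(\eta,\eta')=\sum(\sqrt\eta-\sqrt{\eta'})^2$. We claim that
\[
H^2(\eta_\pi,\eta_\tau)\le24H^2({\rm Ber}(\pi),{\rm Ber}(\tau))\le24\KL({\rm Ber}(\pi)\|{\rm Ber}(\tau)).
\]
For $\pi\ge t$, this follows from $|\sqrt{\pi-t}-\sqrt{\tau-t}|\le\sqrt8\,|\sqrt\pi-\sqrt\tau|$, which holds because $\tau\ge2t$. For $\pi<t$, the left side is at most $2\tau$, while $(\sqrt\tau-\sqrt\pi)^2\ge\tau/12$.

Let $\eta'$ be the one-coordinate law under $Q_t$. Its atoms are at least $t/N$, and $H^2(\eta_\tau,\eta')\le2t/N$. Now use the inequality $\KL(\eta\|\eta')\le(2+\log\|d\eta/d\eta'\|_\infty)H^2(\eta,\eta')$ \citep[Lemma~5]{Birge1998}. By the chain rule, the relative entropy of $(I,F)$ given $\tau$ is $\lesssim1+\KL(\text{law}(F\mid\tau)\|\mu_\tau)$. Together with \eqref{eq:dom}, this proves (a).
\end{proof}

\subsection{Existence of an accurate admissible diagonal}

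Let $\phi(x;z)$ have degree at most $\ell$ in $x\in\Omega^N$ for each $z\in\Omega$, with $\phi(x;\varnothing)=0$. Write $x^{-j}$ for $x$ with coordinate $j$ made empty, and define
\[
q_{j,z}(x)=\phi(x^{-j};z),\qquad D_j(x)=q_{j,x_j}(x),\qquad J_{jl}(x)=q_{j,x_j}(x)-q_{j,x_j}(x^{-l}).
\]
The vector $D(x)$ has degree at most $\ell+1$. Let $\mathcal A$ be the set of $x$ with exactly $n$ nonempty coordinates that satisfy:
\begin{enumerate}
\item[(i)] $nP\phi(x;\cdot)^2+\|D(x)\|^2\le2k$;
\item[(ii)] every $q_{j,x_j}$ is tame at $x$, and $\sum_j\bar P\{z:q_{j,z}\text{ is not tame at }x\}\le1$.
\end{enumerate}
For such $x$ we restrict $J(x)$ to the nonempty coordinates.

\begin{proposition}\label{prop:core}
Let $k\in[\ell,n]$ be an integer and $K=\ell^{C_1}k$, with $C_1$ a large absolute constant. For every $x\in\mathcal A$ outside a set of $\bar P^N$-probability at most $e^{-k}$, some $(K,\ell^{C_1})$-admissible vector $g$ for $J(x)$ satisfies
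\[
\Big|\sum_j(D_j(x)+g_j)-nP\phi(x;\cdot)\Big|\le K.
\]
\end{proposition}

\begin{proof}
Let $A\subseteq\mathcal A$ be the set where the conclusion fails, and suppose that $\bar P^N(A)>e^{-k}$. We find a point of $A$ where it holds. None of the constants hidden in $\lesssim$ depends on $C_1$.

\step{Step 1: Removed points are nearly valid test points.}
Let $t_{m_*}$ be the first scale not exceeding $1/N$. Let $A_0\subseteq A$ consist of the points to which Lemma~\ref{lem:resample} applies at all scales $t_1,\dots,t_{m_*}$. Then $\bar P^N(A_0)\ge e^{-k}/2$.

Draw $x$ from $\bar P^N$ conditioned on $A_0$. Independently draw $I_1\supseteq\dots\supseteq I_{m_*}$, where $I_1\sim\mu_{t_1}$ and each later set keeps each element of the previous one with probability $1/2$. Given these, draw the tuples $(\tau_m,F_m,y_m)$ independently, each from the law in Lemma~\ref{lem:resample} conditioned on $I=I_m$. Call the joint law $\PP$.

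Define $\QQ$ in the same way, but with $x\sim\bar P^N$ and with the laws $Q_{t_m}$. By the chain rule, $\KL(\PP\|\QQ)\lesssim k$. Under $\QQ$, the point $x$ is independent of all the sets and replacement values.

Put $\phi_m=\phi(y_m;\cdot)$ and $\Delta_m=\phi_m-\phi_{m-1}$, with $\phi_0=0$ and $I_0=F_0=[N]$. Lemma~\ref{lem:resample}(b) and condition (i) give
\begin{equation}\label{eq:incr}
\E\,N\bar P\Delta_m^2\lesssim kt_m.
\end{equation}
For $m=1$ this uses only (i) and $1/t_1\le2\ell^2$. Moreover, \eqref{eq:fresh} gives $\E|I_m\setminus F_m|\lesssim k$.

Fix $m$, and let $\chi=\clip(\Delta_m/t_m)$, where $\clip$ is the projection onto $[-1,1]$. Let $\mathcal G$ be generated by all variables except the $x_j$ with $j\in F_m\cap F_{m-1}$. Then $\chi$ is $\mathcal G$-measurable. Under $\QQ$, these $x_j$ are i.i.d.\ $\bar P$ given $\mathcal G$. By \eqref{eq:incr} and the binomial variance,
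\[
\E\big[|I_m|\bar P\chi^2\big]\le2t_mN\,\E\bar P\chi^2+\E(|I_m|-2t_mN)_+\lesssim k .
\]
Apply \eqref{eq:fresh} to $\chi(x_j)^2$ and to $\chi(x_j)$, for $j\in I_m\cap F_m\cap F_{m-1}$. The other indices of $I_m$ number $\lesssim k$ in expectation. We obtain
\begin{equation}\label{eq:count}
\E\,\#\{j\in I_m:|\Delta_m(x_j)|>t_m\}\lesssim k
\end{equation}
and $\E\big|\sum_{j\in I_m}\chi(x_j)-|I_m|\bar P\chi\big|\lesssim k$. Replacing $|I_m|$ by $t_mN$ costs at most $(t_mN\,\E\bar P\chi^2)^{1/2}$. Removing the clipping from $t_mN\bar P\chi$ costs at most $N\bar P\Delta_m^2/t_m$. Hence
\begin{equation}\label{eq:mean}
\E\Big|\sum_{j\in I_m}\clip\big(\Delta_m(x_j)/t_m\big)-N\bar P\Delta_m\Big|\lesssim k.
\end{equation}

\step{Step 2: One value for each observation.}
Let $\PP^j$ be $\PP$ conditioned on $j\in I_{m_*}$. For the variables at levels $m-1$ and $m$, this is the same as conditioning on $j\in I_m$, an event of probability $t_m$. Define
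\[
H_j=\sum_{m=1}^{m_*}t_m\clip\big(\Delta_m(x_j)/t_m\big),\qquad h_j(x)=\E^j[H_j\mid x].
\]
Then $|h_j|\le2t_1$ and $\sum_jh_j=\sum_m\E[\sum_{j\in I_m}\clip(\Delta_m(x_j)/t_m)\mid x]$. The terms $N\bar P\Delta_m$ sum to $nP\phi_{m_*}$. By Lemma~\ref{lem:resample}(b), this is within $\lesssim(nkt_{m_*})^{1/2}$ of $nP\phi(x;\cdot)$ in expectation. So \eqref{eq:mean} yields
\begin{equation}\label{eq:sumh}
\E\Big|\sum_jh_j-nP\phi(x;\cdot)\Big|\lesssim k.
\end{equation}

We next show that $h_j$ is close to $\phi_m(x_j)$ for nearly all $j\in I_m$. The terms of $H_j$ beyond level $m$ total at most $t_m$. Applying \eqref{eq:count} at the levels up to $m$ therefore gives
\begin{equation}\label{eq:Hphi}
\sum_j\PP^j\big(|H_j-\phi_m(x_j)|>t_m\big)\lesssim k/t_m.
\end{equation}
Let primes denote a second copy of the construction under $\PP^j$, independent of the first given $x$. Outside $j$, the set $I_m\cup I_m'$ has independent coordinates with rate at most $2t_m$. For $m\ge2$, enlarge it independently to a set $I''$ with rate $t_{m-1}$, and draw a level-$(m-1)$ function $\phi''$ given $(x,I'')$. For $m=1$, let $\phi''=0$. Both $(x,\phi'',\phi_m)$ and $(x,\phi'',\phi_m')$ have the $\PP^j$-law of $(x,\phi_{m-1},\phi_m)$. By \eqref{eq:count} and \eqref{eq:Hphi},
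\[
\sum_j\PP^j\big(|H_j-H_j'|>4t_m\big)\lesssim k/t_m\qquad\text{for every }m\le m_*.
\]
Since $|H_j-H_j'|\le4t_1$ and $Nt_{m_*}\le1$, summation over the scales gives $\sum_j\E^j|H_j-H_j'|\lesssim k$. By Jensen's inequality, $\sum_j\E^j|H_j-h_j|\lesssim k$. Markov's inequality and \eqref{eq:Hphi} now give
\begin{equation}\label{eq:hclose}
\E\,\#\{j\in I_m:|\phi_m(x_j)-h_j|>2t_m\}\lesssim k.
\end{equation}

Call an index $j\in I_m$ with $x_j\ne\varnothing$ \emph{regular} if
\[
(y_m)_j=\varnothing,\qquad q_{j,x_j}\text{ is tame at }y_m,\qquad|q_{j,x_j}(y_m)-h_j|\le2t_m.
\]
The expected number of irregular indices is $\lesssim k$. To see this we may restrict to $j\in F_m$. Under $\QQ$, failures of the first condition are conditionally independent with total mean at most $N/n^4$. Given $F_m$ and $y_m\in A$, failures of the second are independent under $\QQ$ with total mean at most $1$, by (ii). So \eqref{eq:fresh} controls both. When the first condition holds, $q_{j,x_j}(y_m)=\phi_m(x_j)$, and \eqref{eq:hclose} controls the third.

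We can therefore fix $x\in A_0$ such that $|\sum_jh_j-nP\phi(x;\cdot)|\lesssim k$ and such that, given $x$, the expected number of irregular indices is $\lesssim k$ at every scale. Put $g_j=h_j-D_j(x)$. Lemma~\ref{lem:smooth} gives $\|g\|_\infty\lesssim1$. It remains to verify the compressibility condition.

\step{Step 3: Two moves that cannot be told apart.}
Let $S$ be a set of nonempty coordinates of $x$, and let $t$ be a scale with $\kappa\triangleq t|S|\ge K$. Draw $(I,y)$ from Lemma~\ref{lem:resample} at scale $t$, and an independent $t$-move $(R,x')$. Set
\[
v=y^R,\qquad a=1_{I\cap S},\qquad b=1_{R\cap S},\qquad W=(v,\ R\setminus S,\ x'_{R\setminus S}).
\]
The pair $(a,b)$ has exactly the law required in Definition~\ref{def:adm}. We claim that
\begin{equation}\label{eq:info}
\MI(W;b\mid a+b)\lesssim k.
\end{equation}
Replace the law in Lemma~\ref{lem:resample} by $Q_t$, at a cost $\lesssim k$ in relative entropy. The coordinates are then independent given $\tau$. For $j\in S$, the entry $v_j$ has law $\bar P$ if $b_j=1$. It has law $(1-1/N)\bar P+\delta_{x_j}/N$ if $(a_j,b_j)=(1,0)$. Modify the reference law by using the latter distribution in both cases. The old reference law is at most $(1-1/N)^{-n}\le2$ times the new one. Under the new one, $b_T$ is uniform given $(W,a+b)$. The chain rule gives \eqref{eq:info}.

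\step{Step 4: Compressibility.}
Write $q_j=q_{j,x_j}$ and $\Gamma_j=\Gamma q_j$. Neither depends on coordinate $j$ of its argument, so their values at $v$ are independent of $b_j$ given $(I,y)$. Say that a property holds for \emph{most} indices in a subset of $T$ if the expected number of exceptions is at most $C\kappa/\ell+\ell^Ck$. As $\E|T|\le2\kappa$, a failure probability of $C/\ell$ per index is acceptable. Markov's inequality provides this at the cost of a power of $\ell$.

First, for most $j\in T$,
\begin{equation}\label{eq:c1}
q_j\text{ is tame at }y\qquad\text{and}\qquad|q_j(y)-h_j+g_jb_j|\le2t.
\end{equation}
If $b_j=0$, then $j\in I$, and this follows from regularity. For $b_j=1$, recall that $R$ is independent of $y$. Lemma~\ref{lem:resample}(b), applied to the degree-one function $1\{y_j\ne x_j\}$, gives $\PP(y_j\ne x_j)\le C\ell t\le C/\ell$. When $y_j=x_j$, tameness follows from $y\in A$, and $q_j(y)=D_j(y)$. Finally $h_j-g_j=D_j(x)$, and by (i) and Lemma~\ref{lem:resample}(b),
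\[
\E\,\#\{j\in R:|D_j(y)-D_j(x)|>t\}\le t^{-1}\E\|D(y)-D(x)\|^2\lesssim k .
\]

Second, for most $j\in T$,
\begin{equation}\label{eq:c2}
\|\Gamma_j(y)-\Gamma_j(x)\|\lesssim\sqrt t.
\end{equation}
The function $y\mapsto1\{y_j=x_j\}\Gamma_j(y)$ has degree at most $\ell+1$. Its norm on $A$ is $\lesssim1$, by (ii) and Lemma~\ref{lem:smooth}. So Lemma~\ref{lem:resample}(b) proves \eqref{eq:c2} for most $j\in T$ with $b_j=1$.

To reach the remaining indices, note that $\|\Gamma_j(v)-\Gamma_j(y)\|\lesssim\sqrt t$ for most $j\in T$, by \eqref{eq:c1} and \eqref{eq:sm1}. For a large enough $C$, most $j\in T$ with $b_j=1$ therefore lie outside
\[
T^*=\{j\in T:\|\Gamma_j(v)-\Gamma_j(x)\|>\ell^C\sqrt t\}.
\]
This set is a function of $(W,a+b)$. Apply \eqref{eq:guess} with $\hat b=0$, and use \eqref{eq:info}. It follows that most $j\in T$ lie outside $T^*$, whatever the value of $b_j$. The triangle inequality proves \eqref{eq:c2}.

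Given $(I,y,b_j)$, the second moment of $q_j(v)-q_j(y)-\{q_j(x^R)-q_j(x)\}$ equals $t\|\Gamma_j(y)-\Gamma_j(x)\|^2$. Combine this with \eqref{eq:c1}, \eqref{eq:c2}, and \eqref{eq:sm2} at $x$. For most $j\in T$,
\[
\Big|q_j(v)-h_j+g_jb_j-\sum_{l\in R}\{q_j(x^{\{l\}})-q_j(x)\}\Big|\lesssim t.
\]
Except with probability at most $1/n$, we have $x_l'=\varnothing$ for all $l\in S$. The terms with $l\in S$ then sum to $-(J(x)b)_j$. Define
\[
c_j=h_j-q_j(v)+\sum_{l\in R\setminus S}\{q_j(x^{\{l\}})-q_j(x)\}.
\]
Then $|((J(x)+\diag g)b)_j-c_j|\lesssim t$ for most $j\in T$. Since $c$ is a function of $W$, \eqref{eq:info} bounds $\MI(c;b\mid a+b)$. For large $C_0$ and $C_1$, this information and the expected number of exceptions are both at most $\kappa/20$. Thus $g$ is $(K,\ell^{C_1})$-admissible and has the stated accuracy, which contradicts $x\in A$.
\end{proof}

\subsection{Proof of the main result in Theorem~\ref{thm:valid}}

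\begin{proof}
If $k_\alpha>n$, the compressibility condition is vacuous, so $|\hat\theta_\alpha|\le2$ and \eqref{eq:valid} is trivial. We consider only $k_\alpha\le n$.

\step{Step 1: Bagged functions have low degree.}
For a kernel with $\|G\|_\infty\le1$, let $\Phi(x;z)$ be the bagged function of the nonempty coordinates of $x$, with $\Phi(x;\varnothing)=0$. For fixed $z$, we can write $\Phi=\E_\beta G_\beta$, where $\beta\sim\mu_\rho$ and $G_\beta$ depends only on the coordinates in $\beta$. In the Hoeffding decomposition under $\bar P^N$, the component indexed by $S$ is $\Phi_S=\E_\beta[1\{S\subseteq\beta\}(G_\beta)_S]$. By the Cauchy--Schwarz inequality,
\[
\sum_{|S|>\ell}\|\Phi_S\|_2^2\le\sum_{|S|>\ell}\rho^{|S|}\,\E_\beta\|(G_\beta)_S\|_2^2\le\rho^\ell.
\]
A product of two bagged functions is a bagged function with rate $\rho_2=1-(1-\rho)^2$: take two independent bags and condition on their union. Its truncation at degree $\ell$ therefore has mean squared error at most $\rho_2^\ell\le(\delta/(2nM))^{C_0}$.

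By Auerbach's lemma, the span of the $G_\alpha$ has a basis of norm-one kernels in which every $G_\alpha$ has coefficients in $[-1,1]$. Let $e(x;z)$ be the truncation error for one of the corresponding bagged functions, or for a product of two of them. Put $\epsilon=(NM)^{-2}$. For all these errors and all $j,l$, we require:
\begin{itemize}
\item $Pe(x;\cdot)^2$, $e(x^{-j};x_j)^2$ and $e(x^{-j,-l};x_j)^2$ are at most $\epsilon^2$;
\item $\int_0^1\cN_u\big(e(\cdot^{-j};z)^2\big)(x)\,du\le\epsilon^2$ for $z=x_j$, and for all $z$ outside a set of $\bar P$-probability at most $\epsilon$.
\end{itemize}
Moves preserve $\bar P^N$, and emptying two coordinates produces a law with density at most $2$. Also, $x_j$ is independent of $x^{-j}$. Each of the quantities above thus has expectation at most $2\rho_2^\ell$. By Markov's inequality and a union bound, all requirements hold outside a set of probability $\delta/(2N+2)$, if $C_0$ is large.

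By linearity, the same bounds hold with $N^{-2}$ in place of the error level $\epsilon$ for every $\Phi_\alpha$ and every $\Phi_\alpha^2$. In particular, their truncations satisfy condition (ii).

\step{Step 2: A union bound.}
Apply Proposition~\ref{prop:core} with $k=k_\alpha$ to the truncations of $\Phi_\alpha/\Lambda$ and $\Phi_\alpha^2/\Lambda$, for every $\alpha$ and every power of two $\Lambda\in[1,2n]$. The exceptional sets have total probability at most $C\ell e^{-\ell}\le\delta/(2N+2)$. Now condition on having $n$ nonempty coordinates. With probability at least $1-\delta$, the sample avoids these sets and the exceptional set of Step~1. We work on this event.

Fix $\alpha$ and drop it from the notation. Let $D$ and $J$ be as in \eqref{eq:DJ}, and let $\Lambda\ge1$ be the smallest power of two with
\begin{equation}\label{eq:Lambda}
nP\hat G^2+\|D\|^2\le k\Lambda^2.
\end{equation}
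Since $|\hat G|\le1$, both truncations satisfy condition (i) for this $\Lambda$. Changing the entries of a matrix by at most $n^{-2}$ increases the admissibility parameter $\lambda$ by at most one, because $t\ge1/n$ in Definition~\ref{def:adm}. This absorbs both truncation and rounding.

We obtain a vector $g$ that is $(K,\lambda)$-admissible for the rounded matrix $J$, where $\lambda\lesssim\Lambda$ is a power of two, and that satisfies $|\sum_j(D_j+g_j)-nP\hat G|\lesssim k\Lambda$. The vector $\hat g$ is admissible with the smallest possible parameter, hence also with $\lambda$. Lemma~\ref{lem:unique} gives
\begin{equation}\label{eq:almost}
n\,|\hat\theta-P\hat G|\lesssim k\Lambda.
\end{equation}

\step{Step 3: Removing the out-of-bag norm.}
The function $\hat G^2$ has out-of-bag values $D_j^2$ and influence matrix $J'_{jl}=2D_jJ_{jl}-J_{jl}^2$. We show that the zero vector is admissible for $J'$.

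Regard $G(\mathcal B;Z_j)$, for bags that exclude $Z_j$, as a function of the inclusion indicators. Its covariance with the indicator of $Z_l$ is $(1-\rho)J_{jl}$. As in \citet{Soloff2024}, Bessel's inequality gives $\sum_lJ_{jl}^2\le\rho/(1-\rho)\le\ell$. Given $t$ and $S$, take the deterministic vector $c_j=2tD_j\sum_{l\in S}J_{jl}$. Then $(J'b)_j$ is independent of $(a_j,b_j)$, and
\[
\E|(J'b)_j-c_j|\le2|D_j|\sqrt{t\ell}+t\ell.
\]
By \eqref{eq:Lambda}, at most $k/t$ indices have $|D_j|>\Lambda\sqrt t$, and on average at most $2k$ of them lie in $T$. For all other indices the right side is at most $3\ell\Lambda t$. By Markov's inequality, $0$ is $(K,240\ell\Lambda)$-admissible for $J'$.

As in Step~2, Proposition~\ref{prop:core} supplies an accurate admissible vector for $J'$. Comparing it with $0$ by Lemma~\ref{lem:unique}, we get $\big|\|D\|^2-nP\hat G^2\big|\lesssim k\Lambda$. If $\Lambda>1$, minimality in \eqref{eq:Lambda} now gives $k\Lambda^2/4\le2nP\hat G^2+\ell^Ck\Lambda$. In all cases,
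\[
k\Lambda\lesssim k+\sqrt{k\,nP\hat G^2}.
\]
Substituting in \eqref{eq:almost} and using $k_\alpha\le2\ell\omega_\alpha$ proves \eqref{eq:valid}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $\chi_1,\dots,\chi_s$ be orthonormal in $L^2(P_X)$, and let $\epsilon=1/(2\sqrt n)$. For $\sigma\in\{0,1\}^s$ put $f_\sigma=\epsilon\sum_j\sigma_j\chi_j$. Suppose that $|f_\sigma|\le1/2$, and let $Y\in\{-1,1\}$ have conditional mean $f_\sigma(X)$. For neighboring $\sigma$, the laws of the sample have relative entropy at most $\frac43n\epsilon^2=1/3$. Assouad's lemma \citep[Theorem~2.12]{Tsybakov2009} gives $\max_\sigma\E\cL(\tilde f)\ge cs/n$ for every $\tilde f$.

It remains to choose fixed candidates for which each $f_\sigma$ has oracle loss zero. In each case the list is padded with zero functions.
\begin{itemize}
\item For MS aggregation, take $s=1$, $\chi_1=1$, and the candidates $0$ and $\epsilon$.
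\item For convex aggregation, take $s=(M-1)\wedge\lfloor\sqrt n\rfloor$, $X$ uniform on $\{-1,1\}^s$, $\chi_j(X)=X_j$, and the candidates $0,\chi_1,\dots,\chi_s$.
\item For linear aggregation, take $s=M\wedge n$, $X$ uniform on $[s]$, $\chi_j=\sqrt s\,1_{\{j\}}$, and the candidates $1_{\{j\}}$.\qed
\end{itemize}

\section{Proof of Theorem~\ref{thm:upper}}

\textsc{\underline{Step 1: A weighted net.}}
For each nonempty $S\subseteq[M]$, choose a $1/n$-net of the weights in $\cW$ supported in $S$, for the seminorm $\|G_w\|_\infty$. By the volume bound, $(3n)^{|S|}$ points suffice. Give each of them the cost $\omega_u=1+|S|\log(6nM)$. Let $\mathcal U$ be the disjoint union of these nets. Then $\sum_{u\in\mathcal U}e^{-\omega_u}\le1$.

\step{Step 2: Pairwise comparisons.}
For $u,v\in\mathcal U$, define
\[
\phi_{uv}=(\hat f_u-Y)^2-(\hat f_v-Y)^2+\tfrac14(\hat f_u-\hat f_v)^2=(\hat f_u-\hat f_v)\big(\tfrac54\hat f_u+\tfrac34\hat f_v-2Y\big).
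\]
This is a bagged function with rate $1-(1-\rho)^2$. Its kernel is bounded by $8$ and lies in a fixed space of dimension at most $M(M+1)$. With $d_{uv}=\|\hat f_u-\hat f_v\|$, we have
\[
P\phi_{uv}=\cL(\hat f_u)-\cL(\hat f_v)+\tfrac14d_{uv}^2,\qquad P\phi_{uv}^2\le16d_{uv}^2.
\]
Apply Theorem~\ref{thm:valid} to the functions $\phi_{uv}/8$ with costs $\omega_u+\omega_v$, and put $\epsilon_u=24\ell^{2C_2}\omega_u/n$. With probability at least $1-\delta$, the resulting estimates $U_{uv}$ satisfy $|U_{uv}-P\phi_{uv}|\le d_{uv}^2/4+\epsilon_u+\epsilon_v$ for all $u,v$. Equivalently,
\begin{equation}\label{eq:pair}
-\epsilon_u-\epsilon_v\le U_{uv}-\cL(\hat f_u)+\cL(\hat f_v)\le\tfrac12d_{uv}^2+\epsilon_u+\epsilon_v.
\end{equation}

\step{Step 3: The aggregate.}
Let $V_{uv}=U_{uv}+3(\epsilon_u-\epsilon_v)$. Every finite symmetric game has a symmetric equilibrium \citep{Nash1951}. So there is a probability vector $\nu$ on $\mathcal U$ with
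\[
\sum_u\nu_uV_{uv}\le\sum_{u,u'}\nu_u\nu_{u'}V_{uu'}\qquad\text{for all }v\in\mathcal U.
\]
Set $\hat w=\sum_u\nu_uu\in\cW$. Write $\bar\epsilon=\sum_u\nu_u\epsilon_u$ and $\Sigma=\frac12\sum_{u,u'}\nu_u\nu_{u'}d_{uu'}^2$. By \eqref{eq:pair}, the left side above is at least $\sum_u\nu_u\cL(\hat f_u)-\cL(\hat f_v)+2\bar\epsilon-4\epsilon_v$, and the right side is at most $\Sigma+2\bar\epsilon$. Since $\sum_u\nu_u\cL(\hat f_u)=\cL(\hat f_{\hat w})+\Sigma$,
\[
\cL(\hat f_{\hat w})\le\cL(\hat f_v)+4\epsilon_v\qquad\text{for all }v\in\mathcal U.
\]
Moving from $w\in\cW$ to the net for its support changes the loss by at most $4/n$; for $w=0$, use any singleton support. This proves \eqref{eq:soi}.

\step{Step 4: The three regimes.}
The MS bound in \eqref{eq:rates} is immediate. The linear bound follows from $\|w\|_0\le M$ and $\cL\le4$, and the convex bound for $M\le\sqrt n$ follows in the same way. For $M>\sqrt n$, use Maurey's argument. Given $w\in\cW_{\rm C}$, average $s=\lceil\sqrt n\rceil$ candidates drawn independently from $w$. The expected loss of this average is at most $\cL(\hat f_w)+1/s$. Some $s$-sparse point of the simplex therefore does as well, and \eqref{eq:soi} applies to it. Finally, when $\delta=1/n$, the exceptional event contributes at most $4/n$ to the expected excess loss.\qed

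\begin{thebibliography}{99}
\bibitem[Baraud et al.(2014)]{Baraud2014} Baraud, Y., Giraud, C. and Huet, S. (2014). Estimator selection in the Gaussian setting. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50.
\bibitem[Bellec(2018)]{Bellec2018} Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46, 30--59.
\bibitem[Bellec and Zhang(2021)]{BellecZhang2021} Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.
\bibitem[Birg\'e and Massart(1998)]{Birge1998} Birg\'e, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli} 4.
\bibitem[Bousquet et al.(2020)]{Bousquet2020} Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{COLT}.
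\bibitem[Breiman(1996a)]{Breiman1996a} Breiman, L. (1996a). Bagging predictors. \emph{Mach. Learn.} 24.
\bibitem[Breiman(1996b)]{Breiman1996b} Breiman, L. (1996b). Stacked regressions. \emph{Mach. Learn.} 24.
\bibitem[Breiman(2001)]{Breiman2001} Breiman, L. (2001). Random forests. \emph{Mach. Learn.} 45.
\bibitem[Dai et al.(2012)]{Dai2012} Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. \emph{Ann. Statist.} 40.
\bibitem[Dalalyan and Salmon(2012)]{Dalalyan2012} Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.} 40.
\bibitem[Feldman and Vondr\'ak(2019)]{Feldman2019} Feldman, V. and Vondr\'ak, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}.
\bibitem[Forster(2002)]{Forster2002} Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65.
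\bibitem[Kane(2012)]{Kane2012} Kane, D. M. (2012). A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543.
\bibitem[Leung and Barron(2006)]{Leung2006} Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52.
\bibitem[Marton(1996)]{Marton1996} Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24.
\bibitem[Nash(1951)]{Nash1951} Nash, J. (1951). Non-cooperative games. \emph{Ann. of Math.} 54.
\bibitem[Nemirovski(2000)]{Nemirovski2000} Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Math.} 1738. Springer.
\bibitem[Nie and Wang(2015)]{NieWang2015} Nie, Z. and Wang, A. Y. (2015). Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. \emph{J. Combin. Theory Ser. A} 134.
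\bibitem[Oliveira et al.(2021)]{Oliveira2021} Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.
\bibitem[OpenAI(2026)]{OpenAI2026} OpenAI (2026). Preprint on the average sensitivity of polynomial threshold functions. Cited from memory.
\bibitem[Peng(2026)]{Peng2026} Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
\bibitem[Peres(2004)]{Peres2004} Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.
\bibitem[Russo and Zou(2016)]{RussoZou2016} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.
\bibitem[Smolensky(1993)]{Smolensky1993} Smolensky, R. (1993). On representations by low-degree polynomials. \emph{FOCS}.
\bibitem[Soloff et al.(2024)]{Soloff2024} Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25.
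\bibitem[Tsybakov(2003)]{Tsybakov2003} Tsybakov, A. B. (2003). Optimal rates of aggregation. \emph{COLT}.
\bibitem[Tsybakov(2009)]{Tsybakov2009} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[van der Laan et al.(2007)]{vdLaan2007} van der Laan, M. J., Polley, E. C. and Hubbard, A. E. (2007). Super learner. \emph{Stat. Appl. Genet. Mol. Biol.} 6.
\bibitem[Wolpert and Macready(1996)]{Wolpert1996} Wolpert, D. H. and Macready, W. G. (1996). Combining stacking with bagging to improve a learning algorithm. Technical report, Santa Fe Institute.
\end{thebibliography}

\end{document}
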